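# A Sharp Threshold for the Fusion of Randomly Placed Additive Biclusters

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Overlapping additive biclusters must agree on their shared entries. This can always be arranged by cutting them all out of one additive matrix. We ask when that becomes the only way. Place $T$ submatrices of size $k\times k$ independently and uniformly in an $n\times n$ matrix, where $\ln n\ll k\ll n^{2/3}$. Call them *fused* if every real matrix that is additive on each of them is additive on their union. When $k^2/(n\ln n)$ is bounded away from 1, we find an explicit $T^*$ such that, with high probability, fusion holds for $T\ge(1+\epsilon)T^*$ and fails for $\epsilon T^*\le T\le(1-\epsilon)T^*$. At the threshold, the biclusters cover a vanishing fraction of the entries. The threshold drops abruptly at $k=\sqrt{n\ln n}$. If $k^2\sim\nu n\ln n$, then an average row lies in about $(1-\nu)\ln n$ biclusters at the threshold when $\nu<1$, but in only about $\ln\frac{2\nu}{2\nu-1}$ when $\nu>1$. For $k\ll\sqrt n$ and $T\sim dn^2/k^3$, we also determine the asymptotic number of free parameters of the biclusters.

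**Key words:** additive bicluster, overlapping biclusters, probability model, random complex, sharp threshold.

## 1. INTRODUCTION

A bicluster in a gene expression matrix is a set of genes (rows) that behave coherently under a set of conditions (columns). A gene may take part in several processes, so biclusters may overlap, and benchmarks for biclustering programs implant overlapping biclusters in a random background (Prelić et al., 2006). Xiao et al. (2008) proved that a voting algorithm finds one implanted $k\times k$ additive bicluster when $k$ is at least a sufficiently large multiple of $\sqrt{n\log n}$. They also tested it on two overlapping additive biclusters.

A question about the model arises as soon as we go beyond two. Each overlap ties together the patterns of two biclusters. With enough overlaps, it may become impossible to implant different patterns at all. In this article, we determine when this happens.

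**Additive model:** Let $U$ be a set of positions in a matrix. A function $a$ on $U$ is *additive* if there are row effects $r_i$ and column effects $c_j$ with $a_{i,j}=r_i+c_j$ for all $(i,j)\in U$. When $U$ is a submatrix, this is the error-free additive bicluster of Xiao et al. (2008).

**The probabilistic model:** Let $I_1,J_1,\dots,I_T,J_T$ be independent uniform $k$-subsets of $\{1,\dots,n\}$. We call $B_t=I_t\times J_t$ a *block*. A function on $\bigcup_tB_t$ is *locally additive* if it is additive on each block. The locally additive functions are exactly the possible error-free contents of $T$ biclusters implanted at these positions.

**The fusion problem:** The blocks are *fused* if every locally additive real function is additive on $\bigcup_tB_t$. For which $T$ are they fused?

**Our results:** Assume throughout that $k/\ln n\to\infty$ and $k=o(n^{2/3})$. Put $\mu=k^2/n$ and $q=1-e^{-\mu}$. For a fixed $0<\eta<1$, define $T^*=\lambda^*n/k$, where

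$$
\lambda^*=\begin{cases}\dfrac{\ln(n/q)-\mu}{q}&\text{if }\mu\le(1-\eta)\ln n,\\[3mm]-\ln\left(1-\dfrac{\ln(n^2/k^3)}{\mu}\right)&\text{if }\mu\ge(1+\eta)\ln n.\end{cases}\tag{1}
$$

For these two ranges of $\mu$, we prove that with high probability the blocks are fused when $T\ge(1+\epsilon)T^*$, and are not fused when $\epsilon T^*\le T\le(1-\epsilon)T^*$ (Theorem 10). The negative statement is witnessed by a 0/1 matrix, so it applies to every range of entries $[0,L-1]$ with $L\ge2$.

Up to a logarithmic factor, $T^*$ is $n^2/k^3$, far fewer than the $n^2/k^2$ blocks needed to fill the matrix. The two formulas in (1) separate at $k=\sqrt{n\ln n}$, the scale of the voting guarantee. For $k\ge8\sqrt{n\ln n}$, as required in Corollary 9 of Xiao et al. (2008), the expected fraction of genes that belong to any bicluster at the threshold is at most $1/128+o(1)$.

We also count the free parameters when $k=o(\sqrt n)$ and $Tk^3/n^2$ tends to a positive constant (Theorem 12). The count is asymptotically that of a random linear system with four unknowns per equation.

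The earlier work on several implanted submatrices that we know of concerns their detection and recovery (e.g., Dadon et al., 2023; Olanubi et al., 2026). Agreement tests (Dinur et al., 2017) study when compatible local functions come from a global one, but there a function is supplied on every set of a given size. We are not aware of earlier work on the fusion problem.

The closest results are topological. Linial and Meshulam (2006) showed that the first cohomology over $\mathbb F_2$ of a random 2-complex on $T$ vertices vanishes at triangle probability $2\ln T/T$. Łuczak and Peled (2018) proved the integer version, and Cooley et al. (2020) treated complexes generated by independent simplices of several bounded sizes. For $k\gg\sqrt{n\ln n}$, fusion near the threshold essentially reduces to the Linial–Meshulam theorem. Our Lemma 9 handles simplices of Poisson size by the scheme of Łuczak and Peled, which begins with a rank argument of Hoffman et al. (2017).

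For $k<\sqrt{n\ln n}$, a different obstruction determines the threshold, and the linear constraints come in large dependent bundles. This range needs another proof, which takes up most of the article. It uses the sampling method of Goldreich et al. (1998) and the linearity test of Blum et al. (1993).

Section 2 describes the obstructions, Section 3 proves the threshold theorem, and Section 4 counts the free parameters. Three technical proofs are in the Appendix.

## 2. TWO OBSTRUCTIONS TO FUSION

A *line* is a row or a column. We describe a locally additive function by *labellings* $x_t$ of the $2k$ lines of each block, so that $a_{i,j}=x_t(i)+x_t(j)$ on $B_t$. A set of positions is also viewed as a bipartite graph on the lines. Put

$$p=k/n,\qquad\lambda=Tp,\qquad D=\lambda q.$$

Thus $\lambda$ is the expected number of blocks on a line. Let $q'$ be the probability that two random $k$-sets meet. Since $k^3=o(n^2)$, we have $q'\ge q$, $q'\sim q$ and $1-q'\sim e^{-\mu}$.

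We write *whp* for "with probability tending to 1." By passing to subsequences, we may assume that each parameter is either bounded or tends to infinity. We use the Chernoff and Hoeffding bounds, which also hold for sampling without replacement (Hoeffding, 1963).

Fusion makes sense over any field, and the binary field is enough for our positive results.

**Observation 1.** *Blocks that are fused over $\mathbb F_2$ are fused over $\mathbb R$.*

**Proof.** The locally additive functions form the kernel of an integer matrix, given by the $2\times2$ relations inside the blocks. Its dimension over $\mathbb R$ is at most its dimension over $\mathbb F_2$. The additive functions form a subspace of this kernel. Over every field, their dimension is the number of covered lines minus the number of components of the graph $\bigcup_tB_t$. ■

Call the blocks *column-connected* if the graph joining two blocks that share a column is connected. Call a row $i\in I_t$ *loose* if it lies in another block, but $\{i\}\times J_t$ meets no other block.

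**Observation 2.** *If the blocks are column-connected and have a loose row, then some 0/1 function is locally additive but not additive.*

**Proof.** The indicator of $\{i\}\times J_t$ is locally additive. Suppose that it equals $r_i+c_j$ on the union. Every block has a zero row, so $c$ is constant on each $J_s$, and hence on all covered columns. But row $i$ contains both a 1 and a 0. ■

Call a pair of blocks *private* if none of their common lines lies in a third block.

**Observation 3.** *Suppose that $T\ge3$, every two blocks share a row and a column, and some pair is private. Then some 0/1 function is locally additive but not additive.*

**Proof.** Let $\{s,t\}$ be private. Put $x_s=1$ on the rows in $I_s\cap I_t$ and $x_t=1$ on the columns in $J_s\cap J_t$, and let all other labels be 0. These labellings agree on every shared entry.

Suppose that the resulting function equals $r_i+c_j$, and take a third block $u$. Then $r$ is constant on $I_t$ and on $I_u$, and hence on their union. But $B_s$ has a row of ones in $I_t$ and a row of zeros in $I_u$. ■

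The side conditions in these observations come from the next lemma.

**Lemma 1.** *Let $T\le n^5$.*

1. *For fixed $0<\beta\le1/4$, with probability $1-n^{-\omega(1)}$, any $j\le\beta n/k$ blocks cover at least $(1-2\beta)jk$ columns.*
2. *If $\lambda\to\infty$, then whp the blocks are column-connected and cover at least $n/10$ columns.*
3. *If $\mu\ge(1+\eta)\ln n$ and $\lambda=O(1)$, then whp every two blocks share a row and a column.*

**Proof.** See the Appendix. ■

When $\mu\ge(1+\eta)\ln n$, put $b=\ln(n^2/k^3)$ and $\varphi(y)=\mu(1-e^{-y\lambda^*})$. Then $b\to\infty$, $b\le\mu/2$, $\lambda^*\le\ln2$, $\varphi(1)=b$ and $T^*=\mu\lambda^*e^b$. Using the concavity of $1-e^{-x}$, we get for $0<\epsilon<1$

$$be^b\le T^*\le2be^b,\qquad\varphi(1-\epsilon)\le(1-\tfrac\epsilon2)b,\qquad\varphi(1+\epsilon)\ge(1+\tfrac\epsilon2)b.\tag{2}$$

**Independent lines.** In this range we use the following coupling. Give each pair $(t,\ell)$ of a block and a line an independent uniform number in $[0,1]$. Each block takes its $k$ smallest rows and its $k$ smallest columns. For a fixed $\delta>0$, let $P^\pm_\ell$ be the set of $t$ whose number at $\ell$ is at most $p^\pm=(1\pm\delta)p$. These sets are independent for different lines. For $T\le n^5$, the Chernoff bound shows that whp, for every $\ell$, the set of blocks on $\ell$ contains $P^-_\ell$ and is contained in $P^+_\ell$.

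**Lemma 2.** *Let $\epsilon T^*\le T\le(1-\epsilon)T^*$. If $\mu\le(1-\eta)\ln n$, then whp there is a loose row. If $\mu\ge(1+\eta)\ln n$, then whp there is a private pair.*

**Proof.** See the Appendix. ■

## 3. ANALYSIS OF THE THRESHOLD

We now show that fusion occurs just above $T^*$. All functions and labellings in Sections 3.1 and 3.2 take values in $\mathbb F_2$.

### 3.1. Many blocks on each line

Assume that $D\to\infty$ and $T\le n^5$. The proof has three phases. First, a small share of the blocks forces additivity on a sparse pseudorandom set of entries. Second, this set fixes almost all labels of every other block. Third, the remaining labels are compared along each line.

Let $w\to\infty$ so slowly that $w^2=o(D)$, $w=o(k)$ and $wp\to0$. Put

$$T_1=\lceil w/(pq)\rceil,\qquad T_2=\lceil wT_1\rceil,\qquad\rho=T_1p^2.$$

Then $T_1+T_2=o(T)$, $T_1p\to\infty$, $\rho\to0$ and $\rho k\to\infty$.

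Call a bipartite graph on the lines *pseudorandom* if its degrees are at most $2\rho n$ and it has $\rho(|R||C|+o(n^2))$ edges in $R\times C$, uniformly over all row sets $R$ and column sets $C$. Deleting $o(\rho n^2)$ edges preserves this property. If a labelling $y$ of all $2n$ lines has a fraction $f$ of ones, then in a pseudorandom graph

$$\#\{\text{edges }(i,j):y(i)\ne y(j)\}\ge(2f(1-f)-o(1))\rho n^2.\tag{3}$$

Indeed, if the fractions among rows and columns are $f_1$ and $f_2$, then $f_1+f_2-2f_1f_2\ge2f(1-f)$.

**Lemma 3.** *Whp the union of the first $T_1$ blocks contains a pseudorandom graph $E$.*

**Proof.** Fix $\delta>0$ and $R$. The probability that $|I_t\cap R|/k$ differs from $|R|/n$ by more than $\delta$ is at most $2e^{-2\delta^2k}$. This happens for more than $\delta T_1$ blocks with probability at most $e^{-\delta^3kT_1}=o(2^{-n})$. The same holds for columns. Thus whp, for all $R$ and $C$,

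$$\Big|\sum_{t\le T_1}|I_t\cap R||J_t\cap C|-\rho|R||C|\Big|\le4\delta\rho n^2.$$

Let $\delta\to0$ slowly. Discard the entries that lie in two of these blocks, or on a line contained in more than $2T_1p$ of them. A given entry of a given block is discarded with probability $o(1)$. So whp only $o(\rho n^2)$ entries, counted with multiplicity, are lost. The remaining degrees are at most $2T_1pk=2\rho n$. ■

**Lemma 4.** *Fix $0<\alpha,\beta<1$. Let $F$ be a bipartite graph on the lines with degrees at most $2\rho n$. Exclude any set of at most $k$ rows, and draw $\lfloor\beta k\rfloor$ of the others at random. With probability $1-e^{-\Omega(k)}$, the columns with no neighbor among the drawn rows meet at most $\alpha\rho n^2$ edges. The implied constant depends only on $\alpha$ and $\beta$.*

**Proof.** Draw the rows one at a time. While the uncovered columns meet more than $\alpha\rho n^2$ edges, at least $\alpha n/4$ rows have $\alpha\rho n/2$ or more uncovered neighbors. The next draw is such a row with conditional probability at least $\alpha/5$. There can be at most $2/(\alpha\rho)=o(k)$ such draws, since there are only $n$ columns. The Chernoff bound completes the proof. ■

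For $v:E\to\mathbb F_2$, a labelling $x$ of the lines of a block is *admissible* if $x(i)+x(j)=v_{i,j}$ on every edge of $E$ inside the block.

**Lemma 5.** *Let $E$ be pseudorandom and fix $0<\delta<1$. There is $c>0$ such that, for large $n$ and every $v$, a random block has the following property with probability at least $1-e^{-ck}$. For every admissible $x$, there is a labelling $y$ of all $2n$ lines such that*

1. *$y(i)+y(j)=v_{i,j}$ on all but $\delta\rho n^2$ edges of $E$, and*
2. *the fractions of ones in $x$ and $y$ differ by at most $\delta$.*

**Proof.** Let $0<\beta\le\delta/2$ be chosen later. Expose a set $S$ consisting of $\lfloor\beta k\rfloor$ rows and $\lfloor\beta k\rfloor$ columns of the block. Call a line *reached* if it has an $E$-neighbor in $S$. By Lemma 4, its transpose, and pseudorandomness, at most $\delta n/4$ lines are unreached, except with probability $e^{-\Omega(k)}$. Condition on such an $S$. The unreached lines meet at most $\delta\rho n^2/2$ edges.

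Each labelling $z$ of $S$ defines a labelling $y_z$ of all lines. A reached line gets the label forced by $v$ and its first neighbor in $S$, and any other line gets 0. An admissible $x$ that extends $z$ agrees with $y_z$ on all reached lines of the block.

Fix $z$, and suppose that $y_z$ violates more than $\delta\rho n^2$ edges. The violated edges between reached lines form a graph $F$ with at least $\delta\rho n^2/2$ edges. Apply Lemma 4 with $\alpha=\delta/4$ to the next $\lfloor k/2\rfloor$ rows of the block. Except with exponentially small probability, these rows have at least $\delta n/8$ neighbors in $F$. The remaining columns of the block miss all these neighbors with probability at most $(1-\delta/9)^{k/2}$. Hence, except with probability $e^{-c_1k}$, the block contains an edge of $F$, and $z$ has no admissible extension.

Next consider the lines of the block outside $S$. Except with probability $e^{-c_2k}$, at most a fraction $\delta/4$ of them are unreached, and the fraction of ones of $y_z$ on them is within $\delta/4$ of its overall value. Then property 2 holds for $y_z$ and every admissible extension of $z$.

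The constants $c_1$ and $c_2$ depend only on $\delta$. Choose $\beta$ with $4^\beta<e^{\min(c_1,c_2)/2}$, and take a union bound over the at most $4^{\beta k}$ choices of $z$. ■

We need the linearity test in the following form (Blum et al., 1993; Bellare et al., 1996). Let $V$ be a finite vector space over $\mathbb F_2$. If $f:V\to\mathbb F_2$ violates $f(u)+f(v)=f(u+v)$ for a fraction $\gamma$ of the pairs, then $f$ differs from some linear functional on at most a fraction $\gamma$ of $V$.

**Lemma 6.** *Whp the first $T_1+T_2$ blocks determine a pseudorandom graph $E_0$, contained in their union, on which every locally additive function is additive.*

**Proof.** Condition on the first $T_1$ blocks and on $E$. Their locally additive functions restrict to at most $4^{kT_1}$ functions $v$ on $E$. Suppose that $v$ differs from every additive function on more than $\delta\rho n^2$ edges. By Lemma 5, the next $T_2$ blocks all have admissible labellings with probability at most $e^{-ckT_2}$. Since $T_2/T_1\to\infty$, whp no such $v$ survives.

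Let $V$ be the vector space of restrictions to $E$ of functions that are locally additive on the first $T_1+T_2$ blocks. Letting $\delta\to0$ slowly, whp every $v\in V$ has a labelling $y_v$ that violates only $o(\rho n^2)$ edges, uniformly in $v$. We must find one set of edges that works for all $v$.

By (3), $y_u+y_v+y_{u+v}$ is constant on all but $o(n)$ lines. By averaging, there is a reference line $\ell_0$ such that the functions $f_\ell(v)=y_v(\ell)+y_v(\ell_0)$ satisfy $f_\ell(u)+f_\ell(v)=f_\ell(u+v)$ for all but a fraction $o(1)$ of the triples $(\ell,u,v)$. The linearity test gives linear functionals $g_\ell$ with $g_\ell(v)=f_\ell(v)$ for all but a fraction $o(1)$ of the pairs $(\ell,v)$. Since the degrees are at most $2\rho n$,

$$v_{i,j}+g_i(v)+g_j(v)=0$$

for all but a fraction $o(1)$ of the pairs $((i,j),v)\in E\times V$.

For a fixed edge, the left side is linear in $v$. It therefore vanishes identically or is nonzero on half of $V$. Let $E_0$ consist of the edges where it vanishes identically. Only $o(\rho n^2)$ edges are lost. ■

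The next lemma supplies the sharp constant. It says that deleting a small part of each random set, by any fixed rule, hardly affects the connectivity of their intersection graph.

**Lemma 7.** *For every $\zeta>0$ there is $\delta>0$ with the following property. Let $(J_t,J'_t)$, $t\le T$, be independent and identically distributed, where $J_t$ is a uniform $k$-set, $J'_t\subseteq J_t$ and $|J'_t|\ge(1-\delta)k$. Keep each index independently with probability $p$, and join kept indices $s,t$ if $J'_s\cap J'_t\ne\emptyset$. For large $n$, this graph has two or more components with probability at most*

$$q^{-1}e^{-(1-\zeta)(D+\mu)}+n^{-2}.$$

**Proof.** See the Appendix. ■

**Lemma 8.** *If $T\le n^5$, $D\to\infty$ and $D+\mu\ge(1+\epsilon)\ln(n/q)$ for a fixed $\epsilon>0$, then whp the blocks are fused over $\mathbb F_2$.*

**Proof.** Choose $\zeta$ small in terms of $\epsilon$, and a small $\delta$ as in Lemma 7. Call a fixed set of $T_1+T_2$ blocks a *seed*. Condition on a seed and on its graph $E_0$ from Lemma 6. We first show that whp the blocks outside the seed carry a single additive pattern.

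Apply Lemma 5 to $E_0$ with $v=0$ and with $\delta/5$ in place of $\delta$. The indicator of any union of components of $E_0\cap B_t$ is admissible. By (3), its fraction of ones is within $\delta/2$ of 0 or 1. Thus, except with probability $e^{-\Omega(k)}$, one component contains all but $\delta k$ of the lines of $B_t$. Let $J'_t$ be the set of columns of this component. In the exceptional case put $J'_t=J_t$. Whp no block is exceptional.

Let $a$ be locally additive on all blocks. After subtracting an additive function, we may assume that $a=0$ on $E_0$. Then $x_t$ is constant on the large component of $E_0\cap B_t$. Adding a constant to $x_t$, we make it 0 there. If two blocks $s,t$ outside the seed contain row $i$, and $j\in J'_s\cap J'_t$, then

$$x_s(i)=a_{i,j}=x_t(i).$$

Each block contains $i$ independently with probability $p$. Given which blocks do, their pairs $(J_t,J'_t)$ are independent and identically distributed, and $J_t$ is uniform. Lemma 7, applied to the $(1-o(1))T$ blocks outside the seed, shows that their graph is disconnected with probability at most

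$$q^{-1}(n/q)^{-1-\epsilon/2}+n^{-2}=o(1/n).$$

The same argument applies to columns. These graphs do not depend on $a$. So whp, for every $a$, the label $x_t(\ell)$ does not depend on $t$, and $a$ is additive on the union of the blocks outside the seed.

Now use three disjoint seeds. We obtain labellings $y_1,y_2,y_3$, where $y_h$ represents $a$ on all blocks outside seed $h$. By Lemma 1, whp the blocks outside all three seeds are column-connected and cover $n/10$ columns. Hence whp every seed block shares a column with them.

Add constants so that $y_1,y_2,y_3$ agree on the lines of the blocks outside all three seeds. The two labellings that apply to a seed block differ by a constant on it and agree on one of its columns, so they coincide on it. Thus each block receives a well-defined labelling. Any two blocks lie outside a common seed, so their labellings agree on common lines. Therefore $a$ is additive on the whole union. ■

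### 3.2. Few blocks on each line

When $\lambda$ is bounded, a small seed covers few rows, so the preceding argument does not apply. We compare pairs of blocks instead.

**Lemma 9.** *If $\mu\ge(1+\eta)\ln n$, $\lambda=O(1)$, $T\to\infty$ and $\mu(1-e^{-\lambda})\ge(1+\epsilon)\ln T$, then whp the blocks are fused over $\mathbb F_2$.*

**Proof.** By Lemma 1, we may assume that every two blocks share a row and a column. For a locally additive function, $x_s+x_t$ then takes a single value $\gamma_{st}$ on all common lines of $s$ and $t$. If three blocks share a line, then

$$\gamma_{st}+\gamma_{tu}+\gamma_{us}=0.\tag{4}$$

Replacing $x_t$ by $x_t+1$ flips all values $\gamma_{st}$ at $t$. Call this *switching* $t$. It suffices to switch $\gamma$ to zero.

We use (4) only for triples inside the independent sets $P^-_\ell$, with $\delta$ small. A given triple equals $P^-_\ell$ with probability $\tau=\Omega(p^3)$, and $n\tau T=\Omega(\mu\lambda)=\Omega(\ln T)$. Divide the lines into two groups of size $\lfloor\delta n\rfloor$ and a third group containing the rest.

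*First group.* Whp its sets of size three provide $M=\Omega(T^2\ln T)$ independent uniform triples. Let $f_h$ be the expected fraction of all triples whose equation (4) is not a linear consequence of the equations of the first $h$. The sequence $f_h$ is nonincreasing, and $\sum_{h<M}f_h$ is an expected rank, so it is at most $T^2$. Thus $f_M=o(1)$.

Whp, therefore, some block $t_0$ lies in only $o(T^2)$ triples whose equations are not implied. Switch so that $\gamma_{t_0s}=0$ for all $s$. Then $\gamma$ vanishes on a graph $Z$ that contains all but $o(T^2)$ pairs and depends only on the first group.

*Second group.* For each $t$, form a graph $H_t$ on the other blocks. Join $s$ and $u$ if $su\in Z$ and $\{t,s,u\}=P^-_\ell$ for some line $\ell$ in this group. By (4), $\gamma_{ts}$ is constant as $s$ ranges over a component of $H_t$.

Any partition into two parts of size at least $\delta T$ is crossed by $\Omega(T^2)$ edges of $Z$. It is crossed by no edge of $H_t$ with probability $e^{-\Omega(n\tau T^2)}=e^{-\Omega(T\ln T)}$. A union bound over $t$ and the partitions shows that whp each $H_t$ has a component $C_t$ of size at least $(1-\delta)T-1$.

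Let $W$ be the set of blocks of degree at least $T/2$ in $Z$, so that $|W|=T-o(T)$. Put $N_t=C_t\cap W$. For $t\in W$, the set $C_t$ contains a $Z$-neighbor of $t$, so $\gamma_{ts}=0$ on $N_t$. For $t\notin W$, we achieve the same by switching $t$ if necessary. These switches do not interfere with each other, since $N_t\subseteq W$. The sets $N_t$ depend only on the first two groups, and $|N_t|\ge(1-2\delta)T$.

*Third group.* If some $P^-_\ell$ contains $s$, $t$ and a member of $N_s\cap N_t$, then (4) gives $\gamma_{st}=0$. The probability that no line of the third group does so is at most

$$\exp\Big(-2(1-\delta)n(p^-)^2\big(1-e^{-(1-4\delta)p^-T}\big)\Big)\le e^{-(2-O(\delta))\mu(1-e^{-\lambda})}\le T^{-2-\epsilon}$$

for small $\delta$. A union bound over the pairs completes the proof. ■

### 3.3. The threshold

**Theorem 10.** *Fix $0<\eta<1$ and $0<\epsilon<1/2$. Let $k/\ln n\to\infty$, $k=o(n^{2/3})$ and $|k^2/(n\ln n)-1|\ge\eta$, and define $T^*=\lambda^*n/k$ by (1).*

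1. *If $T\ge(1+\epsilon)T^*$, then whp every real matrix that is additive on each block is additive on their union.*
2. *If $\epsilon T^*\le T\le(1-\epsilon)T^*$, then whp some 0/1 matrix is additive on each block but not on their union.*

**Proof.** Part 2 follows from Lemmas 1 and 2 and Observations 2 and 3. For part 1, Observation 1 lets us work over $\mathbb F_2$. If $T>n^5$, then whp every $2\times2$ submatrix lies in a block, and fusion is immediate. So let $T\le n^5$.

If $\mu\le(1-\eta)\ln n$, then $\ln(n/q)-\mu\ge\eta\ln(n/q)$. Hence $D\to\infty$ and $D+\mu\ge(1+\epsilon\eta)\ln(n/q)$, and Lemma 8 applies. It also applies if $\mu\ge(1+\eta)\ln n$ and $\lambda\to\infty$.

It remains to consider $\mu\ge(1+\eta)\ln n$ with $\lambda$ bounded. Write $T=yT^*$, so that $\mu(1-e^{-\lambda})=\varphi(y)$. If $y$ is bounded, then (2) gives $\varphi(y)\ge(1+\epsilon/3)\ln T$. If $y\to\infty$, then $\varphi(y)=\Omega(yb)$, whereas $\ln T=O(b+\ln y)$. Lemma 9 applies in both cases. ■

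Substituting into (1) gives the following special cases.

**Corollary 11.** *Let $\alpha$ and $\nu$ be fixed. If $k\sim n^\alpha$, then*

$$T^*\sim\begin{cases}(2-2\alpha)\,n^{2-3\alpha}\ln n&\text{for }0<\alpha<1/2,\\(2-3\alpha)\,n^{2-3\alpha}\ln n&\text{for }1/2<\alpha<2/3.\end{cases}$$

*If $k^2\sim\nu n\ln n$, then $\lambda^*\sim(1-\nu)\ln n$ for $0<\nu<1$, and $\lambda^*\to\ln\frac{2\nu}{2\nu-1}$ for $\nu>1$.*

At the threshold, the fraction of covered entries is at most $\lambda^*p=o(1)$. In the second range of (1), the expected fraction of covered rows is asymptotic to $b/\mu$, which gives the figure $1/128$ in the Introduction. By taking logarithms, the threshold also holds for multiplicative biclusters with positive entries.

## 4. THE NUMBER OF FREE PARAMETERS

Theorem 10 locates the loss of the last nontrivial pattern. We now measure the freedom that remains a logarithmic factor earlier. Without overlaps, the blocks would have $(2k-1)T$ free parameters.

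We use the following case of the rank formula of Coja-Oghlan et al. (2023). Consider a random 0/1 matrix with $N$ columns of Poisson($d$) weights and rows of weight 4, uniform given these weights. Its nullity over $\mathbb R$, divided by $N$, converges in probability to

$$\Phi(d)=\max_{0\le z\le1}\Big\{e^{-dz^3}-\frac d4\big(1-4z^3+3z^4\big)\Big\}.$$

Our proof transfers this formula through a local limit, a method used for random complexes by Linial and Peled (2016).

**Theorem 12.** *Let $k/\ln n\to\infty$, $k=o(\sqrt n)$ and $Tk^3/n^2\to d\in(0,\infty)$. Then the dimension of the space of real locally additive functions, divided by $2kT$, converges in probability to $\Phi(d)$.*

**Proof.** Regard the $N=2kT$ labels $x_t(\ell)$ as unknowns, and identify each with the *segment* $\ell\cap B_t$. For every entry $(i,j)$ and every two blocks $s,t$ containing it, write the equation

$$x_s(i)+x_s(j)-x_t(i)-x_t(j)=0.$$

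Let $M$ be the matrix of this system. The required dimension is the nullity of $M$ minus $T$.

Explore the system from a random segment for a bounded number of steps. Reveal a block when it is found to meet the segment under examination. A random block meets a given segment with probability $pq'\sim d/T$. Given that it does, whp it has just one row and one column in common with the blocks revealed so far, because $k^2=o(n)$. The meeting entry is uniform along the segment. Since $k\to\infty$, whp the line crossing the segment at that entry is none of the boundedly many lines already used. In that case the block meets no segment examined earlier. So conditioning on the earlier steps changes these probabilities only by factors $1+o(1)$.

Each examined unknown therefore acquires an asymptotically Poisson($d$) number of new equations, each with three new unknowns. Explorations from two random segments are asymptotically independent for the same reasons. Hence the frequencies of finite neighborhoods converge in probability to those of a tree. This tree is also the local limit of the random 0/1 matrix above. On a tree, the signs can be removed by negating rows and columns of $M$.

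In both systems, delete the equations that contain an unknown of degree greater than $\Delta$. The mean degree tends to $d$, which is the mean of the limiting degree distribution. So the expected loss of rank is at most $(o_\Delta(1)+o(1))N$, where $o_\Delta(1)\to0$ as $\Delta\to\infty$.

After this deletion, the eigenvalues of $M^{\mathsf T}M$ lie in $[0,4\Delta]$, and their moments are averages of bounded functions of finite neighborhoods. The two systems thus have the same limiting eigenvalue distribution. Following Lück (1994), note that the product of the nonzero eigenvalues is a positive integer. Hence, for $0<\theta<1$, at most a fraction $\ln(4\Delta)/\ln(1/\theta)$ of the eigenvalues lie in $(0,\theta)$. Both normalized nullities therefore converge to the mass of the limiting distribution at 0. Letting $\Delta\to\infty$ completes the proof. ■

The value at $z=0$ is $1-d/4$, which is the count obtained if every shared entry removes one parameter. Numerically, this value is the maximum up to $d\approx3.907$. Beyond that point, a positive fraction of the overlap equations are redundant.

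## 5. CONCLUSION

We have determined how many randomly placed additive biclusters a square matrix can hold before they are forced to share one pattern, for $\ln n\ll k\ll n^{2/3}$ with $k^2/(n\ln n)$ bounded away from 1. A benchmark that implants more than this many mutually consistent biclusters is, before noise is added, implanting parts of a single additive matrix.

Our results do not describe the transition at $k^2\sim n\ln n$, and they do not cover matrices with many more rows than columns. It would also be interesting to know how the threshold changes when the biclusters need to agree only on most of their shared entries.

## 6. APPENDIX: THE DEFERRED PROOFS

**Proof of Lemma 1.** (1) Expose the $jk$ columns one at a time. Each lies in an earlier block with conditional probability at most $\beta n/(n-k)\le3\beta/2$. There are more than $2\beta jk$ repetitions with probability $e^{-\Omega(jk)}$. Sum over $j$ and the at most $T^j$ choices of blocks.

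(2) Use part 1 with $\beta=1/4$. Any $j$ blocks then cover at least $\min(jk/2,n/10)$ columns. If $j\le T/2$, the other blocks avoid a given set $S$ of columns with probability at most $e^{-\lambda|S|/2}$. So the probability of disconnection is at most

$$o(1)+\sum_{j\ge1}T^je^{-\lambda jk/4}+2^Te^{-Tk/20}=o(1).$$

(3) The failure probability is at most $T^2e^{-\mu}=\lambda^2(n/\mu)e^{-\mu}=o(1)$. ■

**Proof of Lemma 2.** We consider three cases. In the first two, $\mu\le(1-\eta)\ln n$, so that $\lambda\to\infty$ and $D=O(\ln n)$.

*Case 1: $\mu$ is bounded.* Put $D'=\lambda q'$, which is at most $(1-\epsilon/2)\ln(n/q)$ for large $n$. Let $X$ count the pairs $(t,i)$ with $i\in I_t$ for which $\{i\}\times J_t$ meets no other block. Then

$$\mathbf EX=Tk(1-pq')^{T-1}\sim n\lambda e^{-D'}\to\infty.$$

Another block meets two such segments in different rows with probability at most $p^2q'$. Since $pD'\to0$, these pairs contribute at most $(1+o(1))(\mathbf EX)^2$ to $\mathbf EX^2$.

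Two counted segments in the same row must be disjoint, and another block meets both with probability at most $p(q')^2$. Such pairs contribute at most $(1+o(1))n\lambda^2e^{-2D'+q'D'}$. This is $o((\mathbf EX)^2)$, because $q'D'\le(1-\epsilon/2)\ln n+O(1)$. Thus $X\sim\mathbf EX$ whp.

The expected number of rows lying in exactly one block is $O(n\lambda e^{-\lambda})=o(\mathbf EX)$, since $\lambda(1-q')\to\infty$. So whp some pair counted by $X$ gives a loose row.

*Case 2: $\mu\to\infty$ and $\mu\le(1-\eta)\ln n$.* Here $\lambda+\mu\le(1-\epsilon\eta/2)\ln n$. The events $J_s\cap J_t=\emptyset$ are pairwise independent, and $T^2e^{-\mu}\to\infty$. So whp at least $T^2e^{-\mu}/4$ of them occur.

Condition on the column sets. A given row lies in exactly the two blocks of such a pair with probability at least

$$\tfrac14T^2e^{-\mu}p^2(1-p)^{T-2}\sim\tfrac14\lambda^2e^{-\lambda-\mu}\gg1/n.$$

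Now take two rows. A block omits both with probability at most $(1-p)^2$. Each other membership pattern has at most $n/(n-1)$ times the probability it would have under independence, and such patterns are required in at most four blocks. So the joint probability for two rows is at most $1+o(1)$ times the product. By Chebyshev's inequality, whp there is such a row, and it is loose.

*Case 3: $\mu\ge(1+\eta)\ln n$.* It suffices to find a pair that is private with respect to the sets $P^+_\ell$. A line spoils a given pair with probability $\kappa=(p^+)^2(1-(1-p^+)^{T-2})$. For small $\delta$, (2) gives $2n\kappa\le(2-\epsilon/2)b$ and $\ln T\ge b$. The expected number of private pairs is therefore

$$\binom T2(1-\kappa)^{2n}\sim\binom T2e^{-2n\kappa}\to\infty.$$

A line spoils two given pairs with probability at most $(p^+)^3=o(1/n)$. So both are private with probability at most $(1+o(1))e^{-4n\kappa}$, and Chebyshev's inequality applies. ■

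**Proof of Lemma 7.** Choose a small $\xi>0$ in terms of $\zeta$, put $K=\ln(1/\xi)$, and choose $\delta$ small in terms of $\xi$.

Call a column *reliable* if it belongs to $J_t\setminus J'_t$ with probability at most $\sqrt\delta\,p$. At most $\sqrt\delta\,n$ columns are unreliable. By Hoeffding's bound and Lemma 1, except with probability $n^{-2}$, any $j\le\lceil K/\mu\rceil$ of the sets $J'_t$ together contain at least $(1-5\sqrt\delta)jk$ reliable columns. In each union bound below, we need only count sets of indices that themselves satisfy this condition.

If $S$ is a set of reliable columns and $\sigma=p|S|$, then $J'_t$ meets $S$ with probability at least $1-e^{-\sigma}-\sqrt\delta\,\sigma$. Given $j$ indices, put $m=\min(j\mu,K)$. Choose $S$ inside the union of their sets with $(1-5\sqrt\delta)m\le\sigma\le2m$. Since $m\le(K+1)(1-e^{-m})$, a further index is adjacent to one of the $j$ with probability at least

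$$(1-\xi)\big(1-e^{-\min(j\mu,K)}\big).\tag{5}$$

*Case 1: $\mu>K$.* A disconnected graph has two nonadjacent vertices $s,t$ with no common neighbor. Let $X=|J_s\cap J_t|$. Nonadjacency requires $J'_s$ or $J'_t$ to omit at least half of $J_s\cap J_t$. Given $X$ and $(J_s,J'_s)$, this intersection is a uniform $X$-subset of $J_s$. So $J'_s$ omits at least half of it with probability at most $(2\sqrt\delta)^X$.

The variable $X$ is hypergeometric with mean $\mu$, so $\mathbf Ez^X\le e^{-(1-z)\mu}$ for $z\ge0$ (Hoeffding, 1963). Thus $s$ and $t$ are nonadjacent with probability at most $2e^{-(1-\xi)\mu}$.

By (5), each other index is kept and adjacent to both with probability at least $(1-4\xi)p$. Summing over the pairs gives

$$\lambda^2e^{-(1-\xi)\mu}e^{-(1-4\xi)p(T-2)}\le e^{-(1-5\xi)(D+\mu)}.$$

*Case 2: $\mu\le K$.* A disconnected graph has a component containing $j$ vertices, where $j$ is at most half the number of vertices.

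First let $j\le K/\mu$, which is $o(T)$. A given spanning tree is present with probability at most $(q')^{j-1}\le(2q)^{j-1}$. By Cayley's formula and (5), the expected number of these components is at most

$$q^{-1}(2eD)^j\exp\big(-(1-2\xi)\lambda(1-e^{-j\mu})\big).$$

Here $\lambda(1-e^{-j\mu})\ge\max\{D,\,jD/(K+1)\}$. So the sum over $j$ is at most

$$q^{-1}e^{-(1-3\xi)D}\sum_{j\ge1}\big(2eDe^{-\xi D/(K+1)}\big)^j\le q^{-1}e^{-(1-3\xi)D}.$$

Now let $j>K/\mu$, and let $N$ be the number of kept indices. By (5), a further vertex has no neighbor among $j$ given vertices with probability at most $2\xi$. The probability that such a component exists is at most

$$\mathbf E\big[2^N(2\xi)^{N/2}\big]\le e^{-(1-\sqrt{8\xi})\lambda}.$$

Since $\lambda\ge D\to\infty$ and $e^\mu\le e^K$, these bounds prove the lemma when $\xi$ is small enough. ■
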